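# Collapse or Escape: The Token Dichotomy Conjecture for Selective State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without normalization, the tokens of a deep selective state space model (SSM) may shrink to zero or grow without bound. For scalar tokens, Vo, Pham, Tong and Nguyen proved that the sign of the interaction kernel $S$ decides between these outcomes. They conjectured that the symmetric part of $S$ decides in every dimension: tokens collapse when it is negative definite and diverge when it has a positive eigenvalue.

We disprove both halves of this conjecture and prove sharp replacements, using the cascade structure of the dynamics. The collapse half holds for models with one head, at the exact rate $t^{-1/2}$. It fails for almost every model with several heads of at least two channels: on an open set of prompts, every token but the first escapes to infinity. In dimension at least three, collapse holds for all selection weights and prompts exactly when $S$ is negative diagonal and all decay rates coincide. For one head and invertible $S$, the divergence half holds for almost every long prompt exactly when $\det(-S)<0$, or $S$ is symmetric, or its symmetric part is positive semidefinite.

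## I. Introduction

Selective SSMs, such as Mamba [1] and Mamba-2 [2], replace attention by a recurrence whose cost is linear in the sequence length. Once unrolled, this recurrence acts as causal attention with signed weights [2], [3]. As for transformers [4], the effect of many layers can be studied by treating depth as time.

The most basic question about the resulting differential equation is whether the tokens vanish or explode. Vo, Pham, Tong and Nguyen [5] answered it for scalar tokens. They also observed that vanishing harms performance, and proposed to exclude it before training. This calls for a criterion in higher dimensions, and they conjectured one in terms of the symmetric part of the interaction kernel [5, Sec. 4.1]. Does that matrix really determine the fate of the tokens?

Later works studied normalized tokens, which have constant size. Silvestre, Rodríguez Abella and Tabuada [6] proved local exponential stability of consensus on the sphere and described its domain of attraction. Nguyen et al. [7] established attraction to the first token, and Cheng et al. [8] obtained finite-depth bounds. As far as we know, the conjecture has remained open in every dimension above one.

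In this paper we settle it with the method of [6], which has antecedents for causal transformers [9], [10]. Each token is treated as a system driven by its predecessors. An input-to-state stability (ISS) estimate [11] controls it, and an eigenvector determines its limiting direction. Off the sphere, two obstacles appear. The damping of a token can be exponentially small in its norm, so the ISS estimate holds only on bounded sets. Moreover, the input decays like $1/t$, which is not integrable. Our induction therefore carries the exact leading coefficient of the input, together with its spectrum.

We make three contributions:

1. We prove the collapse half, with exact asymptotics, for one head and for diagonal kernels with a common decay rate (Theorem IV.1).
2. We disprove it for generic multi-head models, and characterize the kernels and decay rates that guarantee collapse (Theorems V.1 and V.2, Corollary V.1).
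3. We disprove the divergence half, and find the exact criterion for one head and an invertible kernel (Theorem VI.1).

### Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbb I_n$ for the identity. The coordinates of $x\in\mathbb R^n$, called channels, are $x^\mu$. Positive constants $c,C$ may change from line to line. In $O(t^{-\sigma})$, the limit is $t\to\infty$, and the exponent $\sigma>0$ may decrease from line to line and depend on the solution. Eigenvalues are counted with algebraic multiplicity.

## II. Dynamics of unnormalized selective state space models

### A. The model

The weights are an interaction kernel $S=S_C^\top S_B\in\mathbb R^{n\times n}$, a selection matrix $W\in\mathbb R^{n\times n}$ with rows $W^\mu$, and decay rates $\alpha^\mu>0$. Every $S$ can occur when the hidden dimension is at least $n$. Let $S_{\rm sym}=(S+S^\top)/2$ and $q(x)=x^\top Sx$. Define diagonal matrices $\Delta(x)$ and $G(x)$ by:

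$$\Delta^\mu(x)=\ln(1+e^{W^\mu x}),\qquad G^\mu(x)=e^{-\alpha^\mu\Delta^\mu(x)}.$$

The model of [5] for tokens $x_1,\dots,x_\ell\in\mathbb R^n$ is:

$$\dot x_i=\sum_{j=1}^i(x_i^\top Sx_j)D_{ij}x_j,\qquad D_{ij}=G(x_i)\cdots G(x_{j+1})\Delta(x_j).\tag{1}$$

Its initial condition is the *prompt*. In terms of the hidden state $H_i=\sum_{j\le i}D_{ij}x_jx_j^\top$, with $H_0=0$, it takes the cascade form:

$$\boxed{\dot x_i=H_iS^\top x_i=q(x_i)\Delta(x_i)x_i+G(x_i)H_{i-1}S^\top x_i.}\tag{2}$$

By the first equality, a token that vanishes at some time vanishes identically. If $S_{\rm sym}\prec0$, then $\frac{d}{dt}|x_i|^2\le2\|H_{i-1}\|\|S\||x_i|^2$, so solutions exist for all $t\geq0$ by induction on $i$.

**Definition II.1.** The model has *common decay* if all $\alpha^\mu$ equal one number $\alpha$. It has *$h$ heads of size $p$* if the $n=hp$ channels are split into $h$ groups of size $p$, on each of which $W^\mu$ and $\alpha^\mu$ are constant.

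The case $p=1$ is the unrestricted model, while $p\geq2$ is the parameter sharing of Mamba-2. With one head, $\Delta$ and $G$ are scalars.

### B. The conjecture

The conjecture of [5] has two halves:

- **(C)** If $S_{\rm sym}\prec0$, all tokens converge to zero.
- **(D)** If $S_{\rm sym}$ has a positive eigenvalue, the tokens diverge to infinity.

Since the origin is an equilibrium, (D) must allow exceptions. To exclude trivial counterexamples, we read its conclusion weakly: *for all sufficiently large $\ell$ and almost every prompt, the solution is unbounded on its maximal interval of existence.*

## III. Profiles of collapsing tokens

This section describes the possible limits of collapsing tokens after rescaling. No sign condition on $S$ is imposed.

Let $\delta=\ln2$, so that $\Delta(0)=\delta\mathbb I_n$, and let $E=G(0)$. Under common decay, $E=\rho\mathbb I_n$ with $\rho=2^{-\alpha}\in\,]0,1[$. We call token $i$ *regular, with limit $y_i$*, if it exists for all $t\geq0$ and:

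$$\sqrt{2\delta t}\,x_i(t)=y_i+O(t^{-\sigma}).$$

Given vectors $y_1,y_2,\dots$, define:

$$P_i=\sum_{j=1}^iE^{i-j}y_jy_j^\top,\qquad M_i=-P_iS^\top,\qquad M_0=0.$$

If the first $i$ tokens are regular, smoothness of $\Delta$ and $G$ gives:

$$2tH_i=P_i+O(t^{-\sigma}),\qquad 2tH_iS^\top=-M_i+O(t^{-\sigma}).\tag{3}$$

**Definition III.1.** A tuple $(y_1,\dots,y_k)$ is:

1. A *profile* if $EM_{i-1}y_i=(1+q(y_i))y_i$ for each $i$.
2. A *frame* if $q(y_i)=-1$ for each $i$, and $y_i^\top Sy_j=0$ whenever $j<i$.
3. A *stable profile* if it is a profile, its first $\min\{k,n\}$ vectors form a frame and, for each $i$, $q(y_i)<0$ and $EM_{i-1}$ has $\min\{i,n\}-1$ real eigenvalues larger than $1+q(y_i)$.

A frame is linearly independent, because its Gram matrix for $S$ is triangular with nonzero diagonal. It is also a profile, because $M_{i-1}y_i=0$.

The next lemma shows that each token changes a single eigenvalue. It is an instance of Brauer's rank-one update [12].

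**Lemma III.1 (Spectrum of a profile).** *Assume common decay. Along any profile, each $M_i$ is diagonalizable with spectrum in $[0,1]$. If $y_i\ne0$, its spectrum is that of $\rho M_{i-1}$ with one copy of $1+q(y_i)$ replaced by $1$.*

*Proof.* We use induction and the identity $M_i=\rho M_{i-1}-y_iy_i^\top S^\top$. The case $y_i=0$ is immediate. Otherwise $M_iy_i=y_i$, and the matrices $M_i$ and $\rho M_{i-1}$ induce the same map on $\mathbb R^n/\mathbb Ry_i$. That map is diagonalizable with spectrum in $[0,\rho]$. Since $1\notin[0,\rho]$, the matrix $M_i$ is diagonalizable and has the stated spectrum. ∎

The following result, proved in the Appendix, turns a stable profile into an open set of collapsing prompts.

**Proposition III.1 (Attraction near stable profiles).** *Let the weights be arbitrary, let $(y_1,\dots,y_k)$ be a stable profile with matrix $M_k$, and let $\varepsilon>0$. There exist $t_0>0$ and a nonempty open set of prompts of length $k$ for which all tokens are regular and:*

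$$\|2(t+t_0)H_k(t)S^\top+M_k\|\le\varepsilon\qquad\text{for all }t\geq0.$$

## IV. Collapse under a negative definite kernel

We first show that, under common decay, boundedness is all that is needed to pass from one token to the next.

**Lemma IV.1 (Asymptotics of a bounded token).** *Assume common decay and $S_{\rm sym}\prec0$. Suppose that the first $i-1$ tokens are regular, their limits form a profile, and $x_i$ is bounded. Then $x_i$ is regular and $(y_1,\dots,y_i)$ is a profile. Moreover, $y_i\neq0$ if $x_i(0)\ne0$.*

*Proof.* Write $x=x_i$ and assume $x(0)\neq0$, the other case being trivial. Boundedness gives $\Delta(x)\succeq c\mathbb I_n$. Thus (2) and (3) yield the ISS estimate:

$$\frac{d}{dt}|x|^2\le-c|x|^4+\frac Ct|x|^2,\qquad t\geq1.$$

Hence $\frac{d}{dt}(t^C|x|^{-2})\geq ct^C$, and so $x=O(t^{-1/2})$.

Write $x=rv$ with $r(t)=\exp\big(\delta\int_0^tq(x)\big)$. We have $q(x)(\Delta(x)-\delta\mathbb I_n)=O(t^{-3/2})$ and $G(x)=\rho\mathbb I_n+O(t^{-1/2})$. In the time $\tau=\ln t$, therefore:

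$$\frac{dv}{d\tau}=\big(A+O(e^{-\sigma\tau})\big)v,\qquad A=-\frac\rho2M_{i-1}.$$

By Lemma III.1, $A$ has a basis of real eigenvectors $u_j$, with eigenvalues $\lambda_j$. Levinson's theorem [13, Thm. 1.3.1] states that an integrable perturbation of such a constant system has a basis of solutions $e^{\lambda_j\tau}(u_j+o(1))$. Consequently, for some eigenvalue $\lambda$, the function $z=e^{-\lambda\tau}v$ converges to a corresponding eigenvector $u\neq0$.

The coordinates of $z$ in the eigenbasis are bounded and satisfy $dz_j/d\tau=(\lambda_j-\lambda)z_j+O(e^{-\sigma\tau})$. We integrate forward when $\lambda_j<\lambda$, and from infinity otherwise, to obtain $z=u+O(e^{-\sigma\tau})$. With $\nu=-2\lambda\in[0,\rho]$, this reads:

$$v=t^{-\nu/2}(u+O(t^{-\sigma})),\qquad\rho M_{i-1}u=\nu u.$$

Finally, $\frac{d}{dt}r^{-2}=-2\delta q(v)$. Since $\nu<1$ and $q(u)<0$:

$$r^{-2}=\frac{-2\delta q(u)}{1-\nu}\,t^{1-\nu}(1+O(t^{-\sigma})).$$

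Thus $x$ is regular with limit $y_i=u\sqrt{(1-\nu)/(-q(u))}$, and $1+q(y_i)=\nu$. ∎

**Remark IV.1.** If $S$ is diagonal and negative definite, then $T=(-S)^{1/2}$ commutes with every $D_{ij}$. The substitution $x_i\mapsto Tx_i$ replaces $(S,W)$ by $(-\mathbb I_n,WT^{-1})$ and preserves the decay rates.

**Theorem IV.1 (Collapse at the exact rate).** *Let $S_{\rm sym}\prec0$, and assume one of the following:*

1. *The model has one head.*
2. *The model has common decay and $S$ is diagonal.*

*Then, for every prompt, all tokens are regular and their limits form a profile. Each nonzero token satisfies $|x_i(t)|\sim c_it^{-1/2}$ with $c_i>0$. In particular, (C) holds.*

*Proof.* We argue by induction along the sequence.

**Base case.** By (2), $|x_1|$ is nonincreasing, so Lemma IV.1 applies.

**Induction hypothesis.** The first $i-1$ tokens are regular and their limits form a profile.

**Inductive step.** By Lemma IV.1, it suffices to bound $x=x_i$. Write $H=H_{i-1}$.

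In case 1), put $x=rv$ with $r=\exp\int_0^t\Delta(x)q(x)\le1$. Then $\dot v=G(x)HS^\top v$, where $G(x)\in\,]0,1[$ is a scalar. Let $|\cdot|_*$ be a Euclidean norm in which an eigenbasis of $M_{i-1}$ is orthonormal. Lemma III.1 and (3) give $\frac{d}{dt}|v|_*^2\le Ct^{-1-\sigma}|v|_*^2$ for $t\geq1$. Hence $v$ and $x$ are bounded.

In case 2), we may take $S=-\mathbb I_n$. Put $N=(x^\top\Delta(x)x)^{1/2}$. The inequality $(1-e^{-z})^2\le z$, valid for $z\geq0$, gives $|(\mathbb I_n-G(x))x|\le\sqrt\alpha N$. Using $P_{i-1}\succeq0$ and (3), we obtain for $t\geq1$:

$$\begin{aligned}\frac12\frac{d}{dt}|x|^2&=-N^2|x|^2+\big((\mathbb I_n-G(x))x\big)^\top Hx-x^\top Hx\\&\le\frac\alpha4\|H\|^2+Ct^{-1-\sigma}|x|^2.\end{aligned}$$

Since $\|H\|^2=O(t^{-2})$, Grönwall's inequality bounds $x$. ∎

## V. Escape under a negative definite kernel

With several heads, a large token can erase the hidden state in some channels and retain it in the others. The matrix $G(x_i)$ in (2) is then close to a coordinate projection, which can turn damping into growth.

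**Definition V.1.** A vector $\theta$ is a *gating vector* if $W^\mu\theta\neq0$ for every $\mu$, and $\theta^\mu=0$ whenever $W^\mu\theta>0$. We denote by $\Pi$ the coordinate projection onto the channels with $W^\mu\theta<0$, and by $V$ its range. Thus $\theta\in V$.

We say that tokens $k+1,\dots,\ell$ *escape with exponent $\beta>0$* if there are $\hat\theta\neq0$ and $c_i>0$ such that $t^{-\beta}x_i(t)\to c_i\hat\theta$ for all $i>k$. Such tokens diverge while their directions reach consensus. The next result is proved in the Appendix.

**Proposition V.1 (Escape criterion).** *Let $S_{\rm sym}\prec0$, let $(y_1,\dots,y_k)$ be a stable profile, and let $\theta$ be a gating vector. Suppose that $A=-\Pi M_k|_V$ is diagonalizable, that $A\theta=\gamma\theta$ with $\gamma>0$, and that its remaining eigenvalues are real and nonpositive.*

*Then, for every $\ell>k$, there is a nonempty open set of prompts for which the first $k$ tokens tend to zero and all the others escape. The set can be chosen so that the exponents are arbitrarily close to $\gamma/2$.*

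**Theorem V.1 (Escape of all tokens but the first).** *Let $S_{\rm sym}\prec0$ and let the decay rates be arbitrary. Suppose that some gating vector satisfies:*

$$\psi:=(\mathbb I_n-\Pi)S^\top\theta\neq0.\tag{4}$$

*Then, for every $\ell\geq2$, tokens $2,\dots,\ell$ escape for a nonempty open set of prompts. In particular, (C) fails.*

*Proof.* Let $\xi=\theta+\lambda\psi$, with $\lambda$ so large that $\theta^\top S\xi=q(\theta)+\lambda|\psi|^2>0$. The vector $y_1=\xi/\sqrt{-q(\xi)}$ is a stable profile of length one. Since $\Pi\xi=\theta$:

$$Ax=\frac{x^\top S\xi}{-q(\xi)}\,\theta,\qquad\gamma=\frac{\theta^\top S\xi}{-q(\xi)}>0.\tag{5}$$

A rank-one map with a nonzero eigenvalue is diagonalizable, and its other eigenvalues vanish. Hence Proposition V.1 applies. ∎

**Corollary V.1 (Generic failure of collapse).** *Consider $h\geq2$ heads of size $p$. Let $S_{\rm sym}\prec0$, and suppose that $S$ is not block diagonal with respect to the heads. The conclusion of Theorem V.1 holds:*

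1. *For almost every choice of the $h$ selection rows, if $p\geq2$.*
2. *With probability at least $1-2^{1-n}$, if $p=1$ and $W$ has independent standard Gaussian entries.*

*Proof.* Choose $S_{\mu\mu'}\neq0$ with $\mu,\mu'$ in different heads. Let $V$ be the span of the channels outside the head of $\mu'$. Consider the open cone of vectors $\theta\in V$ on which the selection row of that head is positive and all other rows are negative. Its elements are gating vectors. The linear form $\theta\mapsto(S^\top\theta)^{\mu'}$ is nonzero on $V$, so (4) holds somewhere in the cone as soon as the cone is nonempty.

If $p\geq2$, then $\dim V=(h-1)p\geq h$. For almost every choice, the $h$ rows are linearly independent on $V$, and every sign pattern occurs.

If $p=1$, then $WV$ is almost surely a hyperplane, with uniformly distributed normal line. Almost surely, it misses a prescribed open orthant exactly when its normal line meets that orthant. This has probability $2^{1-n}$, as in Wendel's formula [14]. ∎

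Diagonal kernels never satisfy (4). When the decay rates differ, a profile of length two covers them as well.

**Theorem V.2 (Weights that guarantee collapse).** *Let $n\geq3$, and fix $S$ and the decay rates. The following are equivalent:*

1. *All tokens tend to zero, for every $W$, every $\ell$ and every prompt.*
2. *$S$ is diagonal with negative diagonal entries, and the decay is common.*

*If $S_{\rm sym}\prec0$ and 2) fails, then for every $W$ in a nonempty open set, the third token escapes for a nonempty open set of prompts.*

*Proof.* Theorem IV.1 shows that 2) implies 1). If $q(x)\geq0$ for some $x\neq0$, take $W=0$ and $x_1(0)=x$. The first token then moves radially with nondecreasing norm, so 1) fails. It remains to prove the last assertion.

If $S_{\mu\mu'}\ne0$ for some $\mu\neq\mu'$, let $\theta$ be the $\mu$-th coordinate vector. Theorem V.1 applies whenever $W\theta$ is negative in channel $\mu$ and positive in all others.

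Otherwise $S$ is diagonal, and we may assume $S=-\mathbb I_n$ and $\alpha^1\neq\alpha^2$. Let $\tilde E$ be the upper left $2\times2$ block of $E$, and put $u=(1,1)$ and $w=u+\tilde Eu$. Let $y_1,y_2$ be the unit vectors along:

$$(u,1,0,\dots,0)\qquad\text{and}\qquad(w,-u^\top w,0,\dots,0).$$

They form a frame. It is a stable profile, since $EM_1=Ey_1y_1^\top$ has the positive eigenvalue $y_1^\top Ey_1$.

Let $\Pi$ project onto the span $V$ of the first two channels. For some $c_1,c_2>0$ we have $A=-\Pi M_2|_V=-c_1\tilde Euu^\top-c_2ww^\top$. Therefore:

$$\det A=c_1c_2\det[\tilde Eu,w]\,\det[u,w]=-c_1c_2\big(2^{-\alpha^1}-2^{-\alpha^2}\big)^2<0.$$

So $A$ has one positive and one negative eigenvalue. Let $\theta$ be an eigenvector for the positive one. Proposition V.1 applies whenever $W\theta$ is negative in the first two channels and positive in the rest, which defines a nonempty open set of matrices $W$. ∎

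## VI. Kernels with a positive direction

We now turn to (D). With one head, bounded solutions obey an analogue of Sylvester's criterion. For a given prompt, put $d_0=1$ and:

$$\begin{gathered}d_k=\det\big(-x_i(0)^\top Sx_j(0)\big)_{i,j\le k},\qquad F_k=\operatorname{span}\{x_1(0),\dots,x_k(0)\},\\K_k=\{x\mid x^\top Sf=0\text{ for all }f\in F_k\}.\end{gathered}$$

If $d_{i-1}\neq0$, then $\mathbb R^n=F_{i-1}\oplus K_{i-1}$. Let $u_i$ be the component of $x_i(0)$ in $K_{i-1}$. Replacing $x_i(0)$ by $u_i$ preserves $d_i$ and clears the last row of the Gram matrix, apart from its diagonal entry. Hence:

$$d_i=-d_{i-1}\,q(u_i).\tag{6}$$

**Proposition VI.1 (Minors of a bounded solution).** *Consider one head and any $S$. Suppose that $d_1,\dots,d_k$ are nonzero and the solution is bounded. Then $d_1,\dots,d_k$ are positive. Moreover, the first $k$ tokens are regular, and their limits form the frame $y_i=u_i/\sqrt{-q(u_i)}$.*

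*Proof.* A bounded solution is global. Each $\dot x_j$ is a scalar combination of $x_1,\dots,x_j$. By uniqueness for linear equations, a linear form that vanishes on $F_i$ therefore vanishes on $x_1(t),\dots,x_i(t)$ for all $t$. It follows that $H_i(t)S^\top$ has range in $F_i$ and vanishes on $K_i$.

Assume the conclusion for the first $i-1$ tokens, which is vacuous when $i=1$. Their limits are a basis of $F_{i-1}$, so $\ker M_{i-1}=K_{i-1}$. By Lemma III.1, the restriction of $M_{i-1}$ to $F_{i-1}$ is diagonalizable with positive eigenvalues.

Write $x_i=rv$ with $r=\exp\int_0^t\Delta(x_i)q(x_i)$. Then $v=u_i+f$, where:

$$f(t)\in F_{i-1},\qquad\dot f=G(x_i)H_{i-1}S^\top f.$$

The scalars $G(x_i)$ and $\Delta(x_i)$ have positive lower bounds. In a norm making an eigenbasis of $M_{i-1}|_{F_{i-1}}$ orthonormal, (3) gives $\frac{d}{dt}|f|_*^2\le-ct^{-1}|f|_*^2$ for large $t$. Thus $f=O(t^{-\sigma})$, and:

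$$\frac{d}{dt}r^{-2}=-2\Delta(x_i)\big(q(u_i)+O(t^{-\sigma})\big).$$

By (6), $q(u_i)\neq0$. Since $r^{-2}$ stays positive, we must have $q(u_i)<0$, that is, $d_i>0$. Then $r^{-2}\geq ct$ for large $t$, whence $\Delta(x_i)=\delta+O(t^{-1/2})$. Integrating again gives $r^{-2}=-2\delta q(u_i)\,t\,(1+O(t^{-\sigma}))$, which yields the stated limit. It extends the frame because $u_i\in K_{i-1}$. ∎

**Remark VI.1.** If $S_{\rm sym}\prec0$, the hypotheses hold whenever $x_1(0),\dots,x_k(0)$ are linearly independent, by Theorem IV.1. The collapsing one-head model thus performs Gram–Schmidt orthonormalization of the prompt with respect to $-S$.

When $S$ is not symmetric, a frame of $n$ vectors can exist even though $q$ is indefinite. Congruence to triangular matrices with positive diagonal goes back to Ballantine's work on products of positive definite matrices [15], and we claim no novelty for the next lemma. A proof is included in the Appendix.

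**Lemma VI.1 (Full frames).** *If $\det(-S)>0$, $S\neq S^\top$ and $q$ takes a negative value, then there is a frame of $n$ vectors.*

**Theorem VI.1 (Criterion for divergence).** *Let $S$ be invertible, and let $S_{\rm sym}$ have a positive eigenvalue. Consider the condition:*

$$\det(-S)<0\quad\text{or}\quad S=S^\top\quad\text{or}\quad S_{\rm sym}\succeq0.\tag{7}$$

1. *If (7) fails and the decay is common, then for every $W$ and every $\ell$, all tokens tend to zero for a nonempty open set of prompts.*
2. *If (7) holds and the model has one head, then for every $\ell\geq n$, almost every prompt gives an unbounded solution.*

*In particular, for one head, (D) holds if and only if (7) does.*

*Proof.* For 1), Proposition III.1 reduces the problem to constructing stable profiles of every length. Start with a frame $(y_1,\dots,y_n)$ from Lemma VI.1. By Lemma III.1, for $i\le n$ the nonzero eigenvalues of $M_i$ are $1,\rho,\dots,\rho^{i-1}$. Hence the frame and its initial segments are stable profiles.

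Let $i>n$, and suppose that $(y_1,\dots,y_{i-1})$ is a stable profile for which $M_{i-1}$ has spectrum $\{1,\rho,\dots,\rho^{n-1}\}$. Choose $u\neq0$ with $M_{i-1}u=\rho^{n-1}u$. The frame spans $\mathbb R^n$, so $P_{i-1}\succ0$. From $-P_{i-1}S^\top u=\rho^{n-1}u$ we obtain:

$$q(u)=-\rho^{n-1}u^\top P_{i-1}^{-1}u<0.$$

We can therefore rescale $u$ to a vector $y_i$ with $1+q(y_i)=\rho^n$. The other $n-1$ eigenvalues of $\rho M_{i-1}$ exceed $\rho^n$, so the extended profile is stable. By Lemma III.1, $M_i$ again has spectrum $\{1,\rho,\dots,\rho^{n-1}\}$, and the construction continues.

For 2), by Proposition VI.1 it suffices to show that almost every prompt has an index $k\le n$ with $d_1,\dots,d_{k-1}>0>d_k$. If $S_{\rm sym}\succeq0$, then $d_1<0$ almost everywhere.

In the other two cases, $d_1,\dots,d_n$ cannot all be positive. When $\det(-S)<0$, this follows from $d_n=\det(-S)\det[x_1(0),\dots,x_n(0)]^2$. When $S=S^\top$, it follows from Sylvester's criterion. It remains to show that, for each $k\le n$, the set $\{d_1,\dots,d_{k-1}>0=d_k\}$ is null.

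Fix the first $k-1$ tokens with positive minors. The bilinear form $-S$ is block triangular on $F_{k-1}\oplus K_{k-1}$. Hence its restriction to $K_{k-1}$ has a nonzero determinant, of the same sign as $\det(-S)$. This restriction is not skew-symmetric: a real skew-symmetric matrix has nonnegative determinant, and it vanishes if it is also symmetric. Thus $q$ is not identically zero on $K_{k-1}$. By (6), $d_k$ is a nonzero polynomial in $x_k(0)$, and Fubini's theorem finishes the proof. ∎

## VII. Two planar examples

Each example compares two kernels with the same symmetric part, under common decay.

### A. Escape with symmetric part equal to minus the identity

Take:

$$S=\begin{pmatrix}-1&L\\-L&-1\end{pmatrix},\qquad W=\begin{pmatrix}-1&0\\1&0\end{pmatrix}.$$

For $L=0$, every prompt collapses by Theorem IV.1. For every $L\neq0$, the gating vector $\theta=(1,0)$ satisfies (4), so all tokens but the first escape on an open set. For $L>1$, the choice $\xi=(1,1)$ in (5) gives exponents arbitrarily close to $(L-1)/4$. Thus $S_{\rm sym}=-\mathbb I_2$ is compatible with polynomial growth of arbitrarily high degree.

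### B. Collapse with a large positive eigenvalue

Take one head and:

$$S=-\begin{pmatrix}1&L\\0&1\end{pmatrix},\qquad L>2.$$

The eigenvalues of $S_{\rm sym}$ are $-1\pm L/2$. Condition (7) fails, so for every length an open set of prompts collapses. If $S$ is replaced by $S_{\rm sym}$, almost every prompt with at least two tokens gives an unbounded solution.

## VIII. Conclusion

The symmetric part of the interaction kernel determines neither collapse nor divergence, so both halves of the conjecture of [5] are false. Collapse is governed by the head structure: it always holds for one head with $S_{\rm sym}\prec0$, and it generically fails for several heads of size at least two. For one head and an invertible, indefinite, nonsymmetric kernel, divergence is governed by the sign of $\det(-S)$.

Our counterexamples are open sets of prompts, and we do not estimate their probability under natural data. The classifications also leave some cases aside. Theorem V.2 does not cover $n=2$ with diagonal $S$ and unequal decay rates. The almost-everywhere statement in Theorem VI.1 does not cover singular kernels or several heads.

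## Appendix

In the first two proofs, a prime denotes differentiation with respect to $s=\frac12\ln(1+t/t_0)$. Thus $d/ds=2t_0e^{2s}\,d/dt$.

### Proof of Proposition III.1

We use the finite-dimensional case of the principle of normal stability [16, Thm. 2.1]:

*Suppose that $z_*$ lies on a codimension-$N$ submanifold of equilibria of a smooth vector field, and that the Jacobian at $z_*$ has $N$ eigenvalues with negative real part. Then $z_*$ is Lyapunov stable, and every solution starting sufficiently near $z_*$ converges exponentially to an equilibrium.*

The eigenvalue count forces the generalized kernel of the Jacobian to equal the tangent space of the submanifold, which is how the hypothesis appears in [16].

Put $\eta=(2\delta(t+t_0))^{-1/2}$ and $x_i=\eta w_i$. Then (1) becomes the smooth autonomous system:

$$\eta'=-\eta,\qquad w_i'=w_i+\frac1\delta\sum_{j\le i}(w_i^\top Sw_j)\,D_{ij}(\eta w)\,w_j.\tag{8}$$

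At $\eta=0$, the second equation is $w_i'=(1+q(w_i))w_i-EM_{i-1}(w)w_i$. This is a variant of Sanger's flow [17], and its equilibria are the profiles.

Let $z_*=(0,y_1,\dots,y_k)$. By causality, the Jacobian at $z_*$ is block triangular. Its diagonal blocks are $-1$ and:

$$J_i=(1+q(y_i))\mathbb I_n-EM_{i-1}+y_i\nabla q(y_i)^\top.$$

We have $J_iy_i=2q(y_i)y_i$. On $\mathbb R^n/\mathbb Ry_i$, the block $J_i$ induces the same map as $(1+q(y_i))\mathbb I_n-EM_{i-1}$. Since the profile is stable, $J_i$ has $\min\{i,n\}$ negative eigenvalues. The full Jacobian therefore has $N=1+\sum_i\min\{i,n\}$ of them.

Now consider the set defined by $\eta=0$, the frame equations for $i\le n$, and the profile equations for $i>n$. It contains $z_*$, consists of equilibria, and is defined by $N$ equations. The equations of index $i$ involve only $w_1,\dots,w_i$. To prove their independence at $z_*$, it is thus enough to differentiate each group with respect to its own $w_i$.

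For $i>n$, this derivative is the invertible matrix $J_i$. For $i\le n$, it consists of the forms $v\mapsto v^\top Sy_j$ for $j<i$, and $v\mapsto\nabla q(y_i)^\top v$. The first $i-1$ forms are independent, by triangularity of the Gram matrix of the frame. They vanish at $y_i$, where the last form equals $-2$. Hence the set is a submanifold of codimension $N$ near $z_*$.

Normal stability now applies. Fix $t_0$ large and let $w(0)$ range over a small open ball around the profile. The prompts $\eta(0)w(0)$ form an open set. Exponential convergence in $s$ shows that the tokens are regular. Finally:

$$2(t+t_0)H_k=\frac1\delta\sum_{j\le k}D_{kj}(\eta w)\,w_jw_j^\top$$

is a continuous function of $(\eta,w)$ that equals $P_k$ at $z_*$. Lyapunov stability gives the required uniform bound. ∎

### Proof of Proposition V.1

**Step 1: a cone around $\theta$.** Let $Z\subset V$ be the span of the remaining eigenvectors of $A$, with an inner product that makes an eigenbasis orthonormal. Then $\langle z,Az\rangle_*\le0$ on $Z$. Decompose each vector as $x=a\theta+z+\omega$, with $z\in Z$ and $\omega=(\mathbb I_n-\Pi)x$. For small $\kappa\in\,]0,1[$, define the open cone:

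$$\mathcal K=\{x\mid |z|_*<\kappa a,\ |\omega|<\kappa^2a\}.$$

In Steps 1–3, the constants $c,C$ do not depend on $\kappa$, or on the numbers $t_0$ and $R$ chosen below.

On $\mathcal K$ we have $|x|\le Ca$. Also, $W^\mu x\le-ca$ on the channels of $V$, and $W^\mu x\geq ca$ on the others. Since $b\le\ln(1+e^b)\le e^b$ for every real $b$:

$$\|\Pi\Delta(x)\|+\|G(x)-\Pi\|\le Ce^{-ca},\qquad\|\Delta(x)\|\le C(1+a).\tag{9}$$

Choose the first $k$ tokens in the open set of Proposition III.1, with $\varepsilon=\kappa^3$. This fixes $t_0$. The matrix $M(s)=-2(t+t_0)H_kS^\top$ stays within $\kappa^3$ of $M_k$. By (3), it equals $M_\infty+O(e^{-\sigma s})$ for some matrix $M_\infty$ depending only on those tokens.

For $i>k$, choose $x_i(0)\in\mathcal K$ with $R<a_i(0)<2R$, where $R\geq1$ will be large. These choices define a nonempty open set of prompts. Let $[0,s_*[$ be the maximal interval on which, for all $i>k$:

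$$x_i\in\mathcal K,\qquad Re^{\gamma s/2}<a_i<2Re^{2\gamma s}.\tag{10}$$

**Step 2: reduction of the dynamics.** Put $G_{ij}=G(x_i)\cdots G(x_{j+1})$. For $i>k$, equation (1) reads:

$$x_i'=-\Pi M(s)x_i-\Lambda_ix_i+\mathcal R_ix_i.\tag{11}$$

Here $\Lambda_i=-2t_0e^{2s}q(x_i)(\mathbb I_n-\Pi)\Delta(x_i)$ is diagonal, positive semidefinite and zero on $V$. The remainder is:

$$\mathcal R_i=(\Pi-G_{ik})M(s)+2t_0e^{2s}\Big(q(x_i)\Pi\Delta(x_i)+\sum_{k<j<i}G_{ij}\Delta(x_j)x_jx_j^\top S^\top\Big).$$

Let $u=Re^{\gamma s/2}$. On $[0,s_*[$, (9) and (10) give $\|G_{ij}-\Pi\|\le Ce^{-cu}$ for $k\le j<i$. We also have $a_j\le2u^4$ for $j>k$, and $e^s\le u^{2/\gamma}$. Splitting $G_{ij}\Delta(x_j)=(G_{ij}-\Pi)\Delta(x_j)+\Pi\Delta(x_j)$, we obtain:

$$e^s\|\mathcal R_i\|\le C(1+t_0)\,u^{12+6/\gamma}e^{-cu}.$$

Since $u\geq R$, we can fix $R$ so large that $\|\mathcal R_i\|\le\kappa^3e^{-s}$ on $[0,s_*[$.

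**Step 3: invariance.** We take the three components of (11), and read derivatives of norms as upper right derivatives. The term $-\Lambda_ix_i$ acts only on $\omega_i$, and it does not increase $|\omega_i|$. Hence, for one constant $C$:

$$|a_i'-\gamma a_i|\le C\kappa^2a_i,\qquad|z_i|_*'\le C\kappa^2a_i,\qquad|\omega_i|'\le C\kappa^3e^{-s}a_i.$$

As $C$ does not depend on $\kappa$, we may assume that $\kappa$ was chosen with $C\kappa<\gamma/2$. Then $\gamma/2<a_i'/a_i<2\gamma$, and:

$$\Big(\frac{|z_i|_*}{a_i}\Big)'\le C\kappa^2-\frac\gamma2\frac{|z_i|_*}{a_i},\qquad\Big(\frac{|\omega_i|}{a_i}\Big)'\le C\kappa^3e^{-s}-\frac\gamma2\frac{|\omega_i|}{a_i}.\tag{12}$$

The first ratio never exceeds the larger of its initial value and $2C\kappa^2/\gamma<\kappa$. The second never exceeds the larger of its initial value and $2C\kappa^3/\gamma<\kappa^2$. If $s_*$ were finite, all the inequalities defining (10) would still be strict at $s_*$, contradicting maximality. Thus $s_*=\infty$.

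**Step 4: asymptotics.** By (12), $|\omega_i|=O(e^{-\sigma s})a_i$. Projecting (11) onto $V$ gives:

$$(\Pi x_i)'=A_\infty\Pi x_i+O(e^{-\sigma s})a_i,\qquad A_\infty=-\Pi M_\infty|_V.$$

We have $\|A_\infty-A\|\le\kappa^3$. For small $\kappa$, the map $A_\infty$ therefore has a simple real eigenvalue $\hat\gamma>\gamma/2$ close to $\gamma$, with an eigenvector $\hat\theta$ close to $\theta$. Its other eigenvalues have real part below $\gamma/2$.

Write $\Pi x_i=\hat a_i\hat\theta+\hat z_i$ in the corresponding invariant splitting. For small $\kappa$ we have $a_i/2\le\hat a_i\le2a_i$ on $\mathcal K$. It follows that $(\ln\hat a_i)'=\hat\gamma+O(e^{-\sigma s})$, so $e^{-\hat\gamma s}\hat a_i$ has a positive limit. Variation of constants then gives $e^{-\hat\gamma s}\hat z_i\to0$. Since $e^{2s}=1+t/t_0$, the tokens escape along $\hat\theta$ with exponent $\hat\gamma/2$. ∎

### Proof of Lemma VI.1

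Let $B(x,y)=-x^\top Sy$, with symmetric part $Q$ and skew-symmetric part $\Omega\neq0$. The set $U=\{y\mid B(y,y)>0\}$ is nonempty and open. For $y\in U$, the hyperplane $K_y=\{x\mid B(x,y)=0\}$ is a complement of $\mathbb Ry$. By block triangularity, $B|_{K_y}$ has positive determinant. If $n=2$, normalizing $y$ and a nonzero vector of $K_y$ gives a frame.

Let $n\geq3$. By induction on the dimension, it suffices to find $y\in U$ such that $K_y$ meets $U$ and $\Omega|_{K_y}\neq0$.

We first show that $B(x,y)=0$ for some $x,y\in U$. This is clear if $Q$ is positive definite on a plane. Otherwise, $Q$ has exactly one positive eigenvalue, and $U=U_+\cup(-U_+)$ for an open convex cone $U_+$. Suppose that no such pair exists. By connectedness, $B>0$ on $U_+\times U_+$, so $B\geq0$ on its closure.

If $x\in\ker Q$, then both $x$ and $-x$ lie in the closure of $U_+$. Hence $B(x,\cdot)$ vanishes on $U_+$, and invertibility of $S$ gives $x=0$. We may thus choose coordinates in which $Q=\operatorname{diag}(1,-1,\dots,-1)$ and $(1,0,\dots,0)\in U_+$. For unit vectors $u,w\in\mathbb R^{n-1}$, nonnegativity of $B$ in both orders gives:

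$$\big|\Omega\big((1,u),(0,w-u)\big)\big|=\big|\Omega\big((1,u),(1,w)\big)\big|\le1-u^\top w=\tfrac12|w-u|^2.$$

Divide by $|w-u|$ and let $w\to u$ along the sphere. We obtain $\Omega((1,u),(0,v))=0$ for every orthonormal pair $u,v$. Replacing $u$ by $-u$ shows that $\Omega((1,0),(0,v))$ and $\Omega((0,u),(0,v))$ both vanish. As $n-1\geq2$, this forces $\Omega=0$, a contradiction.

The set of $y\in U$ for which $K_y$ meets $U$ is therefore nonempty. It is open, because $K_y$ depends continuously on $y$. On the other hand, $\Omega|_{K_y}=0$ is equivalent to the linear condition $\Omega\wedge B(\cdot,y)=0$. This condition defines a proper subspace. Otherwise $\Omega$ would vanish on every hyperplane, and hence everywhere, since $n\geq3$. Any $y$ in the open set and outside this subspace has both required properties. ∎
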